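\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\tp}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\QEDB}{\hfill\ensuremath{\square}}
\newcommand{\pf}[1]{\medskip\noindent{\it Proof of #1}:}
\newcommand{\step}[1]{\smallskip{\bf #1)}}

\begin{document}
\begin{frontmatter}
\title{{\bf\LARGE A Sharp Distance Law for Maximum a Posteriori\\ Input Detection in Undirected Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
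This paper determines how fast the ability to detect a change in the input of a linear network is lost as the sensors move away from the input nodes. The input is i.i.d.\ with one of two known laws, which may be any two distinct bounded sub-Gaussian densities, and the sensors have Gaussian noise of fixed positive variance. Let $p$ be the order of the first moment in which the laws differ. We prove that the supremum of the error exponent of the maximum a posteriori (MAP) detector, over all stable undirected networks and all sensor sets at distance at least $d$ from the inputs, is asymptotic to
\[
\Gamma_p\Big(\frac{8\ln^2 d}{\pi d^2}\Big)^{p-1}\qquad\text{as } d\to\infty .
\]
The constant $\Gamma_p$ is explicit and independent of the noise level. Weighted lines with one sensor per input attain this law. For $p\ge2$ and directed networks whose matrix satisfies $\|G-\alpha I\|<1-\alpha$ with a fixed $\alpha\in(0,1)$, the supremum has order $(\ln d/d)^{(p-1)/2}$. Both results rest on an asymptotic formula for the MAP error exponent of non-Gaussian inputs observed through a smooth narrowband filter.
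\end{abstract}
\end{frontmatter}

\section{Introduction}

Protecting a cyber-physical network requires deciding whether the signals injected at certain nodes are the ambient ones or have been altered \cite{PDB}. Sensors often cannot be placed at those nodes. A basic design question is therefore how much detection performance is lost by measuring far from the source.

Anguluri, Katewa, Roy and Pasqualetti \cite{AKRP} formulated this question for sensors constrained to lie at distance at least $d$ from the inputs. They showed that noiseless sensors on a node cutset are never worse than sensors behind it. For noisy sensors they studied Gaussian mean shifts with the MAP detector and Gaussian covariance shifts with a linear discriminant detector, and found that the more distant sensors can be better. Their results compare sensor sets within a given network. They do not say how well a sensor at distance $d$ can possibly do, and the noisy non-Gaussian case is identified there as a challenge.

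The effect of distance has been studied for input-output gains \cite{Spatial,Open} and for control energy \cite{KKBS}. Symmetry of the network is known to limit control \cite{PZB}, and non-normality to help communication \cite{BRHZ}. When nodes may process and forward their data arbitrarily, distance affects the prefactor of the error probability but not its exponent \cite{CSMS}. In our setting the signal propagates through the physical dynamics, and the exponent itself is affected.

For Gaussian processes, error exponents have classical spectral expressions \cite{KPK}. For non-Gaussian inputs, narrowband filtering is known to make the output nearly Gaussian \cite{Ros,Pap}. For a single normalized sum, the relative entropy from the Gaussian law is governed by the first nonzero higher cumulant \cite{BCG}. These results concern a fixed number of outputs, and saddlepoint approximations \cite{Dan,TR,Kat} allow the number to grow as a small power of the number of summands. An error exponent depends on the joint law of the whole trajectory, whose length tends to infinity while the filter stays fixed. We are not aware of an earlier formula in this regime, or of an earlier sharp relation between the MAP exponent and the distance.

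\smallskip\noindent
\textbf{Contributions:} Our results hold for noisy sensors and for i.i.d.\ inputs that satisfy Assumption \ref{as:input}, which covers all bounded sub-Gaussian densities. Let $p$ be the order of the first moment in which the two input laws differ.

First, for $p\ge2$ we express the MAP error exponent of a smooth narrowband filter through its transfer matrix and the difference of the $p$-th moments, up to an additive error that is uniform in the filter (Theorem \ref{thm:formula}). The formula applies to every stable undirected network whose sensors are far from the inputs, whatever its size, weights and stability margin.

Second, we find the exact asymptotics of the best exponent at distance $d$ in stable undirected networks (Theorem \ref{thm:main}). For a mean shift it tends to a positive limit. For a covariance shift it is of order $(\ln d/d)^2$, and each further matched moment costs another such factor. An explicit weighted line is asymptotically optimal for all pairs of laws at once.

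Third, for $p\ge2$ we find the order $(\ln d/d)^{(p-1)/2}$ for directed networks with $\|G-\alpha I\|<1-\alpha$, a class that includes balanced leaky averaging with self-loops (Theorem \ref{thm:directed}). For arbitrary directed networks, and for noiseless sensors, there is no decay (Remark \ref{rmk:needed}).

\smallskip\noindent
\textbf{Mathematical notation:} The Euclidean norm of a vector or tensor is $|\cdot|$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms, and $\preceq$ is the semidefinite order. For sequences, $\|\cdot\|$ is the $\ell^2$ norm. The $r\times r$ blocks of an $rN\times rN$ matrix $K$ are $K_{tt'}$. Frequencies are taken modulo $2\pi$. For a set of frequencies, $|\Omega|$ is its length divided by $2\pi$, and $\|K\|_{L^1}=\frac1{2\pi}\int\|K(\omega)\|d\omega$. We write $x\lesssim y$ for $x=O(y)$, and $x\asymp y$ if also $y\lesssim x$. Unless stated otherwise, the implied constants and the positive constants $c$ depend only on the input laws, the noise level and, where they appear, $\alpha$ and the sequence $(a_j)$ of Definition \ref{def:narrow}. They never depend on the network or on $d$.

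\section{Preliminaries and problem setup}

Let $G\in\R^{n\times n}$ be the weighted adjacency matrix of a network, with an edge from $j$ to $i$ whenever $G_{ij}\ne0$. Self-loops and negative weights are allowed, and the graph need not be connected. The network is \emph{undirected} if $G=G^\tp$, and \emph{stable} if its spectral radius is less than one. Let $\mathcal K$ be a set of $r$ input nodes and $\mathcal J$ a set of sensor nodes. The columns of $\Pi$ and the rows of $C$ are the corresponding standard basis vectors. Following \cite{AKRP}, we consider
\begin{equation}\label{eq:system}
x[k+1]=Gx[k]+\Pi w[k],\qquad y[k]=Cx[k]+v[k],\qquad x[0]=0 .
\end{equation}
The noises $v[k]\sim\mathcal N(0,\sigma^2I)$ are i.i.d.\ and independent of the input, and $\sigma>0$ is fixed. The transfer matrix is $T(z)=C(zI-G)^{-1}\Pi$. We write $\mathrm{dist}(\mathcal K,\mathcal J)\ge d$ if every path from $\mathcal K$ to $\mathcal J$ has at least $d$ edges. In that case
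\begin{equation}\label{eq:distance}
CG^k\Pi=0\qquad\text{for }0\le k<d .
\end{equation}

Under hypothesis $H_i$, $i\in\{1,2\}$, the inputs $w[k]$ are i.i.d.\ with a known law $P_i$ on $\R^r$.

\begin{assumption}\label{as:input}
The laws $P_1\neq P_2$ have densities $f_i$ with $\int f_i(w)^2e^{a|w|^2}dw<\infty$ for some $a>0$.
\end{assumption}

Every bounded density with sub-Gaussian tails satisfies this condition. By the Cauchy--Schwarz inequality, the condition gives $\E_ie^{a|w|^2/4}<\infty$. Hence each $P_i$ is determined by its moments. The \emph{order} of the change is the least $p\geq1$ with $\E_1w^{\otimes p}\ne\E_2w^{\otimes p}$.

Fix positive priors, and let $\mathbb P_e(N)$ be the error probability of the MAP detector that observes $y[1],\dots,y[N]$. No detector has a smaller error probability. Define
\[
\underline E=\liminf_{N\to\infty}-\frac1N\ln\mathbb P_e(N),\qquad
\overline E=\limsup_{N\to\infty}-\frac1N\ln\mathbb P_e(N).
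\]
Every statement about the \emph{error exponent} $E$ is made for both $\underline E$ and $\overline E$. These quantities depend on the network only through $T$, and we use them for any stable, strictly proper, real rational $T$ with $r$ columns.

\begin{example}\label{ex:orders}
Let $P_1=\mathcal N(0,1)$. The mean shift and covariance shift models of \cite{AKRP} have orders $1$ and $2$. An attacker who substitutes a signal that is uniform on $[-\sqrt3,\sqrt3]$ preserves three moments. This change has order $4$, because the fourth moment drops from $3$ to $9/5$. \QEDB
\end{example}

\section{Detection performance of the MAP detector}\label{sec:performance}

In this section $p\ge2$. Let $\mu$ be the common mean and $\Sigma\succ0$ the covariance of $P_1$. Define
\[
u[k]=\Sigma^{-1/2}(w[k]-\mu),\qquad \Delta=\E_2u^{\otimes p}-\E_1u^{\otimes p}.
\]
The tensor $\Delta$ is symmetric and nonzero. For $p=2$ we view it as a matrix, and then $I+\Delta\succ0$. Let
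\begin{equation}\label{eq:K}
M(\omega)=\sigma^{-2}\Sigma^{1/2}T(e^{\ii\omega})^*T(e^{\ii\omega})\Sigma^{1/2},\qquad K(\omega)=I-(I+M(\omega))^{-1},
\end{equation}
and let $K[l]=\frac1{2\pi}\int K(\omega)e^{\ii l\omega}d\omega$. The matrix $K(\omega)$ is close to $I$ where the input is well above the noise, and close to $0$ where it is buried. Define
\begin{equation}\label{eq:Phi}
\Phi(K)=\begin{cases}
\displaystyle\max_{0\le s\le1}\frac1{4\pi}\int_{-\pi}^{\pi}\big[\ln\det(I+sK(\omega)\Delta)-s\ln\det(I+K(\omega)\Delta)\big]d\omega,&p=2,\\[3mm]
\displaystyle\frac1{8\,p!}\sum_{l\in\Z}\big\langle\Delta,K[l]^{\otimes p}\Delta\big\rangle,&p\ge3 .
\end{cases}
\end{equation}
For $p=2$, this is the classical Chernoff rate for Gaussian inputs with the same covariances.

\begin{definition}{\bf\textit{(Narrowband filter)}}\label{def:narrow}
Fix positive constants $(a_j)_{j\ge0}$. A stable, strictly proper, real rational $T$ with $r$ columns is \emph{$b$-narrowband} if there is an integer $\tau$ such that, for all $j\ge0$,
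\begin{itemize}
\item[(i)] $\big\|\partial_\omega^j\big(e^{\ii\tau\omega}T(e^{\ii\omega})\big)\big\|\le a_j|\sin\omega|^{-j-2}$ whenever $\sin\omega\neq0$, and
\item[(ii)] $\|T(e^{\ii\omega})\|\le a_jb^j$ whenever $|\sin\omega|\ge b$.
\end{itemize}
\end{definition}

The definition places no bound on the number of states, the number of outputs, or the gain at $z=\pm1$.

\begin{theorem}{\bf\textit{(Error exponent of a narrowband filter)}}\label{thm:formula}
Let Assumption \ref{as:input} hold with $p\ge2$, and fix $(a_j)$. For all sufficiently small $b$ and every $b$-narrowband $T$,
\[
|E-\Phi(K)|\lesssim b^{\,p-1+\frac1{8p+15}} .
\]
\end{theorem}

The error is additive. It is smaller by a power of $b$ than the scale $b^{p-1}$ that $\Phi$ has for an ideal passband of width $b$. This scale is a consequence of the next proposition, in which
\begin{equation}\label{eq:Gamma}
\Gamma_2=\max_{0\le s\le1}\tfrac12\big[\ln\det(I+s\Delta)-s\ln\det(I+\Delta)\big],\qquad
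\Gamma_p=\frac{|\Delta|^2}{8\,p!}\Pr\big[|\upsilon_1+\dots+\upsilon_{p-1}|\le1\big]\quad(p\ge3),
\end{equation}
and the $\upsilon_j$ are independent and uniform on $[-1,1]$. These constants are positive.

\begin{proposition}{\bf\textit{(Properties of $\Phi$)}}\label{prop:Phi}
Let $K$ be measurable with $0\preceq K(\omega)\preceq I$ and $K(-\omega)=\overline{K(\omega)}$, and let $K'$ have the same properties. Then:
\begin{itemize}
\item[(i)] $|\Phi(K)-\Phi(K')|\lesssim\|K-K'\|_{L^1}\big(\|K\|_{L^1}+\|K'\|_{L^1}\big)^{p-2}$.
\item[(ii)] $\Phi(\one_\Omega K)\le\min\{\Phi(K),\Phi(\one_\Omega I)\}$ for every measurable $\Omega=-\Omega$.
\item[(iii)] If $p\,\omega_0<\pi$ and $\Omega$ is $[-\omega_0,\omega_0]$, or the union of this interval with its translate by $\pi$, then $\Phi(\one_\Omega I)=\Gamma_p|\Omega|^{p-1}$.
\end{itemize}
\end{proposition}

We prove Theorem \ref{thm:formula} by placing the measurements between two experiments made of independent blocks. A block is long enough that the two experiments nearly agree. At the same time it has so few informative directions that their joint density can be expanded pointwise. The following three lemmas make this precise.

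Let $W=(u[0],\dots,u[N-1])$ and let $Z$ be a standard Gaussian vector. After subtracting their mean and dividing by $\sigma$, the measurements take the form $F_NW+Z$, where $F_N$ is the block Toeplitz impulse response matrix of $\sigma^{-1}T\Sigma^{1/2}$. Put $M_N=F_N^\tp F_N$. The first assertion below is classical \cite{HT}.

\begin{lemma}{\bf\textit{(Comparison of measurements)}}\label{lem:compare}
The MAP error probability based on $AW+Z$ depends only on $M=A^\tp A$. Denote it by $e(M)$. Then $M\preceq M'$ implies $e(M')\le e(M)$. Moreover, there is $\theta_0\in(0,1)$, independent of $N$, such that for $0<\theta\le\theta_0$,
\[
M\preceq M'+\theta^3I\quad\Longrightarrow\quad e(M')\le \exp(N\theta)\,e(M)^{1-\theta}.
\]
\end{lemma}

The blocks are described by the parameters
\begin{equation}\label{eq:parameters}
\begin{gathered}
\nu=\lceil\ln(1/b)\rceil,\qquad \ell=\lfloor1/(2b)\rfloor,\qquad \kappa=\lceil b^{-1/(8p+14)}\rceil,\qquad L=\ell\kappa^3,\\
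m=2r\nu\kappa^3,\qquad q=10r\nu\kappa^2,\qquad \eta^2=40\nu^2/\ell,\qquad \rho=\kappa^2 .
\end{gathered}
\end{equation}
As $b\to0$ they satisfy
\begin{equation}\label{eq:regime}
m\ln(1/b)=o(\rho^2),\qquad m\eta^2=o(1),\qquad \eta\rho^{2p+3}=o(1).
\end{equation}

\begin{lemma}{\bf\textit{(Reduction to independent blocks)}}\label{lem:blocks}
Let $b$ be sufficiently small. There is an $m$-dimensional subspace $U=U_0\otimes\R^r$ of $\R^L\otimes\R^r$, whose orthogonal projection has diagonal blocks of norm at most $\eta^2$, with the following property. For every $b$-narrowband $T$ there are an integer $j_0$ and matrices $0\preceq M^-\preceq M^+$ with range in $U$, such that $\mathrm{rank}(M^+-M^-)\le q$ and, for $N=jL$ with $j>j_0$,
\begin{equation}\label{eq:sandwich}
\mathrm{diag}(I_{j-j_0}\otimes M^-,\,0)-b^{3p}I\ \preceq\ M_N\ \preceq\ I_j\otimes M^++b^{3p}I .
\end{equation}
\end{lemma}

For an $rN\times rN$ matrix $0\preceq K\preceq I$ and $s\in[0,1]$, put $\Delta_N=I_N\otimes\Delta$ when $p=2$, and define
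\[
\Psi_s(K)=\begin{cases}
\frac12\big[\ln\det(I+sK\Delta_N)-s\ln\det(I+K\Delta_N)\big],&p=2,\\[1mm]
\frac{s(1-s)}{2\,p!}\sum_{t,t'}\langle\Delta,K_{tt'}^{\otimes p}\Delta\rangle,&p\ge3 .
\end{cases}
\]

\begin{lemma}{\bf\textit{(Chernoff function of one block)}}\label{lem:oneblock}
Let $N=L$, and let $A$ be any $m\times rL$ matrix with rows in $U$. Let $g_i$ be the density of $AW+Z$ under $H_i$, and let $K=I-(I+A^\tp A)^{-1}$. As $b\to0$, uniformly in $A$ and $s\in[0,1]$,
\[
-\ln\int g_1^sg_2^{1-s}=\Psi_s(K)+o\big(\eta^{2(p-2)}\big).
\]
\end{lemma}

No bound on $\|A\|$ is needed here. This is what makes our results independent of the stability margin.

\section{Network analysis of the MAP detector}

We now show that distance forces a network to be narrowband, and we find the widest band that it can pass.

\subsection{Undirected networks}

Let $\gamma(\omega)=\operatorname{arcsinh}\sqrt{|\sin\omega|}$. The next bound uses the Chebyshev approximation argument of \cite{DMS,Car}.

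\begin{lemma}{\bf\textit{(Gain at distance $d$)}}\label{lem:gain}
If the network is stable and undirected and $\mathrm{dist}(\mathcal K,\mathcal J)\ge d\ge1$, then
\begin{equation}\label{eq:gain}
\|T(e^{\ii\omega})\|\le\frac{3\,e^{-d\gamma(\omega)}}{|\sin\omega|}.
\end{equation}
For large $d$, the filter $T$ is $b$-narrowband with $b=\ln^3d/d^2$ and universal constants $(a_j)$.
\end{lemma}

Substituting this $b$ in Theorem \ref{thm:formula} gives the following result.

\begin{corollary}{\bf\textit{(Error exponent of distant sensors)}}\label{cor:formula}
Let Assumption \ref{as:input} hold with $p\ge2$. For all sufficiently large $d$, every stable undirected network and every sensor set with $\mathrm{dist}(\mathcal K,\mathcal J)\ge d$ satisfy
\[
|E-\Phi(K)|\lesssim d^{-2(p-1)-\frac1{4p+8}} .
\]
\end{corollary}

Thus $\Phi$ is a sensor placement criterion for non-Gaussian inputs. Among any family of sensor sets at distance at least $d$, a maximizer of $\Phi$ is optimal up to twice this error.

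To include mean shifts, let $\Lambda_i(\theta)=\ln\E_ie^{\theta^\tp w}$, let $\Lambda_i^*(x)=\sup_\theta\{\theta^\tp x-\Lambda_i(\theta)\}$, and define
\begin{equation}\label{eq:Gamma1}
\Gamma_1=\inf_{x\in\R^r}\max\{\Lambda_1^*(x),\Lambda_2^*(x)\}.
\end{equation}
For $p=1$ we have $\Gamma_1\in(0,\infty]$, because $\Lambda_i^*$ has compact sublevel sets and vanishes only at the mean of $P_i$. We can now state the main result.

\begin{theorem}{\bf\textit{(Distance law for undirected networks)}}\label{thm:main}
Fix $\sigma>0$ and two laws on $\R^r$ that satisfy Assumption \ref{as:input}, with a change of order $p$. Let $E_d$ be the supremum of $E$ over all stable undirected networks of any size, all sets of $r$ input nodes, and all sensor sets at distance at least $d$ from them. Then, as $d\to\infty$,
\[
E_d=(1+o(1))\,\Gamma_p\,\delta_d^{\,p-1},\qquad \delta_d=\frac{8\ln^2d}{\pi d^2},
\]
where $\Gamma_p$ is given by \eqref{eq:Gamma} and \eqref{eq:Gamma1}. For $p=1$ this means $E_d\to\Gamma_1$. The exponent of $r$ disjoint copies of the line $\mathcal L_d$ of Section \ref{sec:lines} has the same asymptotics.
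\end{theorem}

The number $\delta_d$ is, asymptotically, the largest fraction of the spectrum that can reach distance $d$ above the noise. Its leading term cannot be improved by adding nodes or sensors, or by reducing the noise by a fixed factor. Doubling a large distance divides the best exponent by about $4^{p-1}$. For the attacker of Example \ref{ex:orders} we have $\Delta=-6/5$, the probability in \eqref{eq:Gamma} is $2/3$, and so $E_d\sim\delta_d^3/200$.

\subsection{Directed networks with self-loops}

Fix $\alpha\in(0,1)$, and call a network \emph{$\alpha$-lazy} if $\|G-\alpha I\|<1-\alpha$. Such networks are stable. They include every nonnegative $G$ whose diagonal entries are at least $\alpha$ and whose row and column sums are less than one.

\begin{theorem}{\bf\textit{(Distance law for lazy directed networks)}}\label{thm:directed}
Fix $\sigma>0$ and $\alpha\in(0,1)$, and let Assumption \ref{as:input} hold with $p\ge2$. Define $E_d^\alpha$ as $E_d$, with $\alpha$-lazy networks in place of stable undirected ones. Then, as $d\to\infty$,
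\[
E_d^\alpha\asymp\Big(\frac{\ln d}{d}\Big)^{(p-1)/2}.
\]
This order is attained by $r$ disjoint copies of the line $\mathcal D_d$ of Section \ref{sec:lines}.
\end{theorem}

\subsection{Single input single output (SISO) line networks}\label{sec:lines}

Both extremal networks have nodes $0,\dots,d$ with $d\geq4$, the input at node $0$ and the sensor at node $d$.

For the undirected line $\mathcal L_d$, give the first and last edges conductance $d$ and all other edges conductance $1$. Let $A$ be the conductance matrix, let $D$ be the diagonal matrix of its row sums, and set
\[
G=(1-d^{-2})\,D^{-1/2}AD^{-1/2}.
\]
Then $G$ is symmetric and nonnegative, and $\|G\|=1-d^{-2}$.

For the directed line $\mathcal D_d$, set $G=\alpha I+(1-\alpha)A$, where now the only nonzero entries of $A$ are
\[
A_{00}=1-d^{-1/2},\qquad A_{10}=d^{-1/4},\qquad A_{j+1,j}=1-d^{-1}\quad(1\le j<d).
\]
The columns of $A$ are orthogonal and have norm less than one, so $\mathcal D_d$ is $\alpha$-lazy.

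Let $\Omega_d(x)=\{\omega:\gamma(\omega)\le x\ln d/d\}$. For fixed $x>0$ and large $d$, this set consists of two equal intervals centered at $0$ and $\pi$, and
\begin{equation}\label{eq:band}
|\Omega_d(x)|=\tfrac2\pi\arcsin\sinh^2(x\ln d/d)\sim\tfrac14x^2\delta_d .
\end{equation}

\begin{proposition}{\bf\textit{(Passbands of the lines)}}\label{prop:lines}
Let $\beta=\alpha/(1-\alpha)^2$, and let $d$ be large.
\begin{itemize}
\item[(i)] For $\mathcal L_d$ and $0<x<2$, we have $|T(e^{\ii\omega})|\gtrsim d^{2-x}/\ln^3d$ on $\Omega_d(x)$.
\item[(ii)] For $\mathcal D_d$, we have $|T(e^{\ii\omega})|^2\gtrsim d^{1/4}/\ln d$ whenever $\omega^2\le\ln d/(4\beta d)$.
\end{itemize}
\end{proposition}

\begin{remark}{\bf\textit{(Role of the noise and of the network class)}}\label{rmk:needed}
If $\sigma=0$, the sensor of $\mathcal L_d$ recovers the input exactly after a delay, so the exponent does not depend on $d$. A directed line with unit weights and no self-loops gives $y[k]=w[k-d-1]+v[k]$, so its exponent does not depend on $d$ even when $\sigma>0$. Hence a distance law needs both sensor noise and a restriction on the network. \QEDB
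\end{remark}

\section{Conclusion}

For i.i.d.\ inputs that satisfy Assumption \ref{as:input} and a fixed sensor noise, we found the exact asymptotics of the best MAP error exponent at distance $d$ in stable undirected networks. The rate of decay is set by the number of moments that the change preserves. A distant sensor may outperform a nearby one, as shown in \cite{AKRP}. In undirected networks, however, only a mean shift can keep a nonvanishing exponent as the distance grows. For lazy directed networks we found the order of the best exponent but not its constant. That constant, and the cases of discrete or heavy-tailed inputs, are not settled here.

\setcounter{theorem}{0}\renewcommand{\thetheorem}{A.\arabic{theorem}}
\section*{APPENDIX}

\pf{Lemma \ref{lem:compare}}
If $A^\tp A\preceq A'^\tp A'$, then $A=XA'$ with $\|X\|\le1$. For an independent standard Gaussian $Z'$, the vector $X(A'W+Z)+(I-XX^\tp)^{1/2}Z'$ has the law of $AW+Z$ under each hypothesis. This proves that $e$ is well defined and monotone.

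For the last claim, $e(M)\ge e(M'+\theta^3I)$, and the latter is the error probability of the MAP rule for the pair $(M'^{1/2}W+Z,\ \theta^{3/2}W+Z')$. Feed this rule pure noise in place of its second argument. The result is a randomized rule based on $M'^{1/2}W+Z$ alone. Let $e_i$ and $e_i'$ be the error probabilities under $H_i$ before and after the substitution. Given $W$, the likelihood ratio of $\mathcal N(0,I)$ to $\mathcal N(\theta^{3/2}W,I)$ has $(1/\theta)$-th moment at most $\exp(\theta|W|^2/2)$ under the latter law. H\"older's inequality gives
\[
e_i'\le e_i^{1-\theta}\big(\E_i\exp(\theta|u|^2/2)\big)^{N\theta}\le e_i^{1-\theta}\exp(N\theta)
\]
for small $\theta$. Average over the priors and use the concavity of $x^{1-\theta}$. \QEDB

\pf{Lemma \ref{lem:blocks}}
Absorb $\sigma^{-1}$ and $\Sigma^{1/2}$ into $T$, and regard $T$ as a convolution operator on $\ell^2(\Z;\R^r)$. Call a quantity \emph{negligible} if it is $O(b^j)$ for every $j$, uniformly in $T$. We write $\epsilon$ for any such quantity. Note that $1/\nu!$ is negligible. Below, $w$ is a deterministic, finitely supported sequence.

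\step{step 1} For an integer $h\ge\ell$, let $\mathcal U_h$ consist of the sequences that, on each cell $[jh,(j+1)h)$, have the form $\pi_1(t)+(-1)^t\pi_2(t)$. Here $\pi_1,\pi_2$ are $\R^r$-valued polynomials of degree less than $\nu$, which may depend on the cell. Let $U$ be the restriction of $\mathcal U_\ell$ to $[0,L)$. It has the form $U_0\otimes\R^r$ and dimension $m$.

On one parity class of one cell, a coordinate of $w\in U$ is a polynomial of degree less than $\nu$, sampled at $\ell'\ge(\ell-1)/2$ equally spaced points. By Markov's inequality for polynomials, its modulus is at least half of its maximum on an interval that spans $(\ell'-1)/(4\nu^2)$ spacings. For small $b$, this interval contains at least $\ell/(10\nu^2)$ sample points. Thus $|w_t|^2\le\eta^2\|w\|^2$ for all $w\in U$ and all $t$. This is the stated bound on the projection.

\step{step 2} We claim that, if $\ell\le h\le L$ and $w\perp\mathcal U_h$, then
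\begin{equation}\label{eq:moments}
\int_{|\sin\omega|\le1/(2h)}|T(e^{\ii\omega})\widehat w(\omega)|^2d\omega\le\epsilon\|w\|^2,\qquad \widehat w(\omega)=\sum_tw_te^{-\ii\omega t}.
\end{equation}
Put $\mu_{jk}=\sum_{t=0}^{h-1}(t/h)^kw_{jh+t}$. Then $\mu_{jk}=0$ for $k<\nu$, and $\sum_j|\mu_{jk}|^2\le h\|w\|^2$. Expanding the exponential on each cell gives
\[
\widehat w(\omega)=\sum_{k\ge\nu}\frac{(-\ii\omega h)^k}{k!}\sum_j\mu_{jk}e^{-\ii\omega jh}.
\]
Each inner sum has $L^2$ norm $O(\sqrt h\|w\|)$. On the part of the domain near $0$ we have $|\omega|h\le1$, so Definition \ref{def:narrow}(i) gives $\|T(e^{\ii\omega})\||\omega h|^k\lesssim h^2$ for $k\ge2$. The $L^2$ norm of $T\widehat w$ on this part is therefore $O(h^{5/2}\|w\|/\nu!)$. For the part near $\pi$, apply the same expansion to $(-1)^tw_t$. This proves \eqref{eq:moments}. Taking $h=\ell$ and using Definition \ref{def:narrow}(ii), we obtain
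\begin{equation}\label{eq:smooth}
\|Tw\|\le\epsilon\|w\|\qquad\text{for }w\perp\mathcal U_\ell .
\end{equation}

\step{step 3} Fix a smooth even $\chi_0:\R\to[0,1]$ that equals $0$ on $[-\frac14,\frac14]$ and $1$ outside $(-\frac12,\frac12)$. Put $\chi(\omega)=\chi_0(\ell\kappa\sin\omega)$, and let $X$ be the convolution operator with symbol $\chi(\omega)e^{\ii\tau\omega}$. The $j$-th derivative of the symbol of $XT$ is $O_j((\ell\kappa)^{j+2})$. Its $k$-th Fourier coefficient is thus $O_j((\ell\kappa)^{j+2}|k|^{-j})$. With $B=\ell\kappa^2$, the norms of the coefficients with $|k|>B$ sum to $O_j(\ell^3\kappa^{4-j})$ for each $j\geq2$, which is negligible. Let $H$ be the real convolution operator obtained by deleting them. Then $\|H-XT\|\le\epsilon$ and $\|H\|\lesssim L^2$.

Let $H_0w$ consist of the entries $(Hw)_k$ with $k\bmod L\in[B,L-B)$, and let $H_1w$ consist of the others. The operator $H_0$ acts separately and identically on the blocks $[jL,(j+1)L)$. The operator $H_1$ depends only on the inputs in
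\[
\mathcal Z=\bigcup_j\,[jL-2B,\,jL+2B),
\]
which is a union of cells of length $\ell$. Let $Q$ be the orthogonal projection onto $\mathcal U_\ell$. By Parseval's identity and \eqref{eq:smooth},
\begin{equation}\label{eq:split}
\|Tw\|^2\le\|H_0Qw\|^2+\mathcal B(w)+\epsilon\|w\|^2,\qquad
\mathcal B(w)=\|H_1w\|^2+\|(1-\chi^2)^{1/2}Tw\|^2 .
\end{equation}

Let $\mathcal V\subseteq\mathcal U_\ell$ be the sum of $\mathcal U_{\ell\kappa}$ and the space of elements of $\mathcal U_\ell$ supported in $\mathcal Z$. It splits over the blocks into identical subspaces of dimension at most $2r\nu(\kappa^2+4\kappa^2)=q$. Suppose that $w\perp\mathcal V$. Then $\one_{\mathcal Z}w\perp\mathcal U_\ell$, so \eqref{eq:smooth} bounds the first term of $\mathcal B(w)$ by $\epsilon\|w\|^2$. The same bound holds for the second term, by \eqref{eq:moments} with $h=\ell\kappa$. Since $\mathcal B$ is a bounded nonnegative quadratic form, it follows for all $w$ that
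\[
\mathcal B(w)\le\lambda\|Q_{\mathcal V}w\|^2+\epsilon\|w\|^2,
\]
where $Q_{\mathcal V}$ is the projection onto $\mathcal V$ and $\lambda<\infty$ may depend on $T$.

Let $M^-$ and $M^+$ be the matrices of the forms $\|H_0Qw\|^2$ and $\|H_0Qw\|^2+\lambda\|Q_{\mathcal V}w\|^2$ on one block. They have the required range and rank properties. For $w$ supported in $[0,N)$ we have $w^\tp M_Nw=\|\one_{\le N}Tw\|^2\le\|Tw\|^2$. Hence \eqref{eq:split} gives the upper bound in \eqref{eq:sandwich}.

\step{step 4} Let $w$ be supported in $[0,N)$ and put $N'=N-j_0L$. Since $\|X\|\le1$,
\[
\|\one_{\le N}Tw\|\ge\|\one_{<N'}X\one_{\le N}Tw\|\ge\|\one_{<N'}XTw\|-\|\one_{<N'}X\one_{>N}\|\,\|T\|\,\|w\| .
\]
The kernel of $X$ is summable. We can therefore choose $j_0$, depending on $T$ but not on $N$, so that the last term is at most $\|w\|/\nu!$. Discarding the outputs of $H_1$ and using \eqref{eq:smooth}, we get
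\[
\|\one_{\le N}Tw\|\ge\|\one_{<N'}H_0Qw\|-\epsilon\|w\|.
\]
Since $\|H_0\|\lesssim L^2$, squaring gives the lower bound in \eqref{eq:sandwich}. \QEDB

\medskip
The proof of Lemma \ref{lem:oneblock} uses two auxiliary results.

\begin{lemma}\label{lem:lipschitz}
Let $0\preceq K,K'\preceq I$ have diagonal blocks of norm at most $h$. Then $|\Psi_s(K)-\Psi_s(K')|\lesssim h^{p-2}\|K-K'\|_1$, uniformly in $s$ and $N$.
\end{lemma}

\noindent{\it Proof}: The hypotheses hold along the segment from $K'$ to $K$, so it suffices to bound the derivative of $\Psi_s$. For $p=2$, the derivative of $\ln\det(I+sK\Delta_N)$ in the direction $D$ is $s\,\mathrm{tr}[(I+sK\Delta_N)^{-1}D\Delta_N]$. The matrix
\[
(I+sK\Delta_N)^{-1}=I-sK^{1/2}(I+sK^{1/2}\Delta_NK^{1/2})^{-1}K^{1/2}\Delta_N
\]
is uniformly bounded, because $I+sK^{1/2}\Delta_NK^{1/2}\succeq\min\{1,\lambda_{\min}(I+\Delta)\}I$. This argument also applies to Hermitian $K$.

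For $p\ge3$, the spectral decomposition of $K-K'$ reduces the claim to directions $vv^\tp$ with $|v|=1$. The derivative is then $O\big(\sum_{t,t'}|v_t||v_{t'}|\|K_{tt'}\|^{p-1}\big)$. We have $\|K_{tt'}\|\le h$ and $\sum_{t'}\|K_{tt'}\|_F^2=\mathrm{tr}(K^2)_{tt}\le rh$. So the symmetric matrix with entries $\|K_{tt'}\|^{p-1}$ has row sums, and hence norm, at most $rh^{p-2}$. \QEDB

\medskip
The second result uses the exponential tilting of the saddlepoint method \cite{Dan}; see \cite{TR,Kat} for versions in growing dimension. We prove the form needed here, which is uniform in the coefficient matrices. Let $\varphi$ be the standard Gaussian density on $\R^m$.

\begin{lemma}\label{lem:local}
Let $b$ be small and $X=\sum_{t\in\mathcal I}A_tW_t\in\R^m$, where $\sum_tA_tA_t^\tp=I$, $\|A_t\|\le\eta$ and $\mathrm{card}(\mathcal I)\le b^{-3}$. Suppose that the $W_t\in\R^r$ are independent, and that each is standard Gaussian or has the law $P_1$ or $P_2$ normalized to zero mean and identity covariance. For $\zeta\in\mathbb C^m$ with $|\zeta|\le2\rho$, let
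\[
R(\zeta)=\sum_t\ln\E e^{\zeta^\tp A_tW_t}-\tfrac12\zeta^\tp\zeta .
\]
Then $R(\zeta)=O(\eta\rho^3)$. The vector $X$ has a continuous density $g$, and for $|x|\le\rho$,
\begin{equation}\label{eq:local}
\frac{g(x)}{\varphi(x)}=\int_{|\xi|\le\rho}e^{R(x+\ii\xi)}\varphi(\xi)\,d\xi+O(e^{-c\rho^2}).
\end{equation}
For each fixed $c_0\in(0,1]$, we also have $\Pr[|X|>c_0\rho]\lesssim e^{-c_0^2\rho^2/10}$ as $b\to0$.
\end{lemma}

\noindent{\it Proof}: Since $|A_t^\tp\zeta|\le2\eta\rho=o(1)$, the logarithms are defined by their Taylor series, and $|R(\zeta)|\lesssim\sum_t|A_t^\tp\zeta|^3\le\eta|\zeta|^3$. For a unit vector $v$, Chernoff's bound now gives $\Pr[v^\tp X>c_0\rho/2]\lesssim e^{-c_0^2\rho^2/8}$. A $\frac12$-net of the sphere with at most $5^m$ points gives the last claim.

Fix $|x|\le\rho$. Tilt the density of $W_t$ by the factor $e^{x^\tp A_tw}$, and let $\widetilde f_t$ and $\psi_t$ be the resulting density and characteristic function. The tilt parameters lie in the unit ball. Hence, uniformly in $t$ and $x$,
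\begin{equation}\label{eq:tilted}
\int\widetilde f_t(w)^2e^{c|w|^2}dw\lesssim1,\qquad |\psi_t(v)|\le\exp\big(-c\min\{|v|^2,1\}\big).
\end{equation}
The first bound follows from Assumption \ref{as:input}. For small $v$, the second follows from Taylor's formula and the uniform nondegeneracy of the covariances. For the other $v$, it follows from the Riemann--Lebesgue lemma and the compactness of the family of tilted densities in $L^1$.

We next show that
\begin{equation}\label{eq:tail}
\int_{|\xi|>\rho}\prod_t|\psi_t(A_t^\tp\xi)|\,d\xi\lesssim e^{-c\rho^2}.
\end{equation}
Deleting at most $2m$ indices leaves $\sum A_tA_t^\tp\succeq(1-2m\eta^2)I\succeq I/2$. Two applications of the Cauchy--Binet formula therefore give disjoint sets $\mathcal I_1,\mathcal I_2$, each of size at most $m$, such that
\[
D_k:=\det\sum_{t\in\mathcal I_k}A_tA_t^\tp\ge(2rb^{-3})^{-m},\qquad k=1,2 .
\]
Under the tilt, the density of $\sum_{t\in\mathcal I_k}A_tW_t$ at a point is $D_k^{-1/2}$ times the integral of $\prod_{t\in\mathcal I_k}\widetilde f_t$ over the fiber above that point. The integral of $e^{-c|w|^2}$ over any fiber is at most $e^{O(m)}$. The Cauchy--Schwarz inequality on each fiber and \eqref{eq:tilted} show that this density has squared $L^2$ norm at most $e^{O(m)}D_k^{-1/2}$. By Plancherel's identity and the Cauchy--Schwarz inequality,
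\[
\int\prod_{t\in\mathcal I_1\cup\mathcal I_2}|\psi_t(A_t^\tp\xi)|\,d\xi\le b^{-O(m)} .
\]
For the remaining indices and $|\xi|>\rho$, the bound $|A_t^\tp\xi|\le\eta|\xi|$ gives
\[
\sum_{t\notin\mathcal I_1\cup\mathcal I_2}\min\{|A_t^\tp\xi|^2,1\}\ge\tfrac12\min\{|\xi|^2,\eta^{-2}\}\ge\tfrac12\rho^2 .
\]
Now \eqref{eq:tail} follows from \eqref{eq:tilted} and \eqref{eq:regime}.

In particular, Fourier inversion applies. The density $g$ is continuous, and
\[
g(x)=(2\pi)^{-m}\int e^{-(x+\ii\xi)^\tp x}\,\E e^{(x+\ii\xi)^\tp X}\,d\xi .
\]
For $|\xi|\le\rho$, the integrand equals $\exp(-|x|^2/2-|\xi|^2/2+R(x+\ii\xi))$. For all $\xi$, its modulus is $e^{-|x|^2/2+R(x)}\prod_t|\psi_t(A_t^\tp\xi)|$. Dividing by $\varphi(x)$ and using \eqref{eq:tail} gives \eqref{eq:local}. \QEDB

\pf{Lemma \ref{lem:oneblock}}
Let $\widetilde\Sigma_i$ be the covariance of $u$ under $H_i$. Put $S_i=I+A(I\otimes\widetilde\Sigma_i)A^\tp$ and $X=S_i^{-1/2}(AW+Z)$. The matrix $S_i^{-1/2}A(I\otimes\widetilde\Sigma_i^{1/2})$ is a contraction with rows in $U$. Its $m\times r$ blocks $A_0,\dots,A_{L-1}$ therefore have norm at most $\eta$. The Gaussian part $S_i^{-1/2}Z$ has covariance at most $I$. Splitting each of its principal components into $\lceil\eta^{-2}\rceil$ equal independent pieces writes it, in law, as a sum of further terms $A_tW_t$ with $\|A_t\|\le\eta$. There are $L+m\lceil\eta^{-2}\rceil\le b^{-3}$ terms in total, so Lemma \ref{lem:local} applies to $X$ under $H_i$.

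\step{part 1} Let $p=2$, and let $\varphi_i$ be the density of $\mathcal N(0,S_i)$. On the set $\mathcal S=\{y:|S_i^{-1/2}y|\le\rho\text{ for }i=1,2\}$, formula \eqref{eq:local} gives $g_i=(1+o(1))\varphi_i$ uniformly. The matrices $S_1$ and $S_2$ bound each other up to constant factors. Hence the complement of $\mathcal S$ has probability $O(e^{-c\rho^2})$ under each of $g_1,g_2,\varphi_1,\varphi_2$. By H\"older's inequality,
\[
\int g_1^sg_2^{1-s}=(1+o(1))\int\varphi_1^s\varphi_2^{1-s}+O(e^{-c\rho^2}).
\]
Since $K=A^\tp S_1^{-1}A$, the Gaussian integral is
\[
\frac{(\det S_1)^{(1-s)/2}(\det S_2)^{s/2}}{\det((1-s)S_1+sS_2)^{1/2}}=e^{-\Psi_s(K)} .
\]
Lemma \ref{lem:lipschitz} with $K'=0$ gives $\Psi_s(K)\lesssim m=o(\rho^2)$. The claim follows by taking logarithms.

\step{part 2} Let $p\ge3$. Now $S_1=S_2$, the matrices $A_t$ are the same under both hypotheses, and $A_t^\tp A_{t'}=K_{tt'}$ for $t,t'<L$. A change of variables lets us take $g_i$ to be the density of $X$. Let $R_i$ be the function $R$ under $H_i$. The cumulants of $u$ agree below order $p$, and their difference at order $p$ is $\Delta$. With $\Theta=\sum_{t<L}A_t^{\otimes p}\Delta$, we therefore have, for $|\zeta|\le2\rho$,
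\[
R_2(\zeta)-R_1(\zeta)=\frac1{p!}\langle\Theta,\zeta^{\otimes p}\rangle+O(\eta^{p-1}\rho^{p+1}).
\]
The pairing here is bilinear, and $|\langle\Theta,\zeta^{\otimes p}\rangle|\lesssim\eta^{p-2}|\zeta|^p$ for every $\zeta$. Define the Hermite polynomial
\[
h(x)=\frac1{p!}\int\langle\Theta,(x+\ii\xi)^{\otimes p}\rangle\varphi(\xi)\,d\xi .
\]
It satisfies $|h(x)|\lesssim\eta^{p-2}(|x|+\rho)^p$. The orthogonality of Hermite polynomials gives
\begin{equation}\label{eq:hermite}
\int h^2\varphi=\frac{|\Theta|^2}{p!}=\frac1{p!}\sum_{t,t'}\langle\Delta,K_{tt'}^{\otimes p}\Delta\rangle .
\end{equation}
Restricting either of these Gaussian integrals to the ball of radius $\rho$ costs $O(e^{-c\rho^2})$, uniformly for $|x|\le\rho$ in the first one. This is smaller than every power of $b$.

Since $e^{R_2}-e^{R_1}=(R_2-R_1)(1+O(\eta\rho^3))$, formula \eqref{eq:local} gives, for $|x|\le\rho$,
\[
\frac{g_1}{\varphi}=1+O(\eta\rho^3),\qquad \psi:=\frac{g_2}{g_1}-1=h+O(\eta^{p-1}\rho^{p+3}).
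\]
In particular $\psi=O(\eta^{p-2}\rho^p)=O(\eta\rho^3)$ there. Write
\[
1-\int g_1^sg_2^{1-s}=\int\big[sg_1+(1-s)g_2-g_1^sg_2^{1-s}\big].
\]
The integrand lies between $0$ and $g_1+g_2$, so the region $|x|>\rho$ contributes $O(e^{-c\rho^2})$. On the ball it equals $g_1[\frac12s(1-s)\psi^2+O(|\psi|^3)]$. Using \eqref{eq:hermite}, we obtain
\[
1-\int g_1^sg_2^{1-s}=\Psi_s(K)+O\big(\eta^{2(p-2)}\,\eta\rho^{2p+3}\big).
\]
The right side is $O(\eta^{2(p-2)}\rho^{2p})$. By \eqref{eq:regime}, both its square and the error term are $o(\eta^{2(p-2)})$. Taking logarithms completes the proof. \QEDB

\pf{Theorem \ref{thm:formula}}
Since $\mathbb P_e(N)$ is nonincreasing, it suffices to consider $N=jL$. Let $K^\pm=I-(I+M^\pm)^{-1}$ and $K_N=I-(I+M_N)^{-1}$.

\step{step 1} We use Chernoff's theorem \cite{Che}: for $j$ i.i.d.\ observations with positive densities $g_1$ or $g_2$ and fixed positive priors, $-j^{-1}$ times the logarithm of the MAP error probability tends to $\max_{0\le s\le1}(-\ln\int g_1^sg_2^{1-s})$. By Lemma \ref{lem:oneblock}, the exponents per sample of $e(I_j\otimes M^\pm)$ are therefore
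\[
E^\pm=\max_s\Psi_s(K^\pm)/L+O(\eta^{2(p-2)}/L).
\]
They are bounded, by Lemma \ref{lem:lipschitz}. Lemma \ref{lem:compare} with $\theta=b^p$, applied to both sides of \eqref{eq:sandwich}, yields
\begin{equation}\label{eq:between}
E^--O(b^p)\le\underline E\le\overline E\le E^++O(b^p).
\end{equation}

\step{step 2} The map $M\mapsto I-(I+M)^{-1}$ is monotone, and adding $b^{3p}I$ to $M$ raises its value by at most $b^{3p}I$. Hence \eqref{eq:sandwich} also holds with $K$ in place of $M$. In particular, the diagonal blocks of $K^\pm$ and $K_N$ have norm at most $2\eta^2$. The matrix
\[
K^+-K^-=(I+M^-)^{-1}(M^+-M^-)(I+M^+)^{-1}
\]
lies between $0$ and $I$ and has rank at most $q$. So the positive semidefinite matrix $I_j\otimes K^++b^{3p}I-K_N$ has trace at most $jq+j_0m+2rNb^{3p}$. It follows that $\|K_N-I_j\otimes K^\pm\|_1\lesssim jq+j_0m+Nb^{3p}$. Since $\Psi_s$ is additive over diagonal blocks, Lemma \ref{lem:lipschitz} gives
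\begin{equation}\label{eq:close}
\limsup_{j\to\infty}\,\max_s\Big|\frac{\Psi_s(K_N)}N-\frac{\Psi_s(K^\pm)}L\Big|\lesssim\eta^{2(p-2)}\Big(\frac qL+b^{3p}\Big)\lesssim\frac{b^{p-1}\nu^{2p-3}}{\kappa}.
\end{equation}

\step{step 3} In this step $T$ is fixed, and constants may depend on it. Replace $F_N$ by the block circulant matrix $F_N^\circ$ obtained by wrapping the impulse response modulo $N$, and define $K_N^\circ$ accordingly. The impulse response decays exponentially, so $\|F_N-F_N^\circ\|_F$, $\|F_N\|$ and $\|F_N^\circ\|$ are bounded. The resolvent identity gives $\|K_N-K_N^\circ\|_F=O(1)$, and thus $\|K_N-K_N^\circ\|_1=O(\sqrt N)$. By Lemma \ref{lem:lipschitz}, $\Psi_s(K_N)-\Psi_s(K_N^\circ)=o(N)$ uniformly in $s$.

The discrete Fourier transform turns $K_N^\circ$ into the blocks $K(2\pi k/N)$. For $p=2$, the quantity $\Psi_s(K_N^\circ)/N$ is thus a Riemann sum for the integral in \eqref{eq:Phi}. For $p\ge3$, we have $(K_N^\circ)_{tt'}=\sum_kK[t-t'+kN]$, and $K[l]$ decays exponentially. In both cases $\max_s\Psi_s(K_N)/N\to\Phi(K)$. Combining this with \eqref{eq:between} and \eqref{eq:close} proves the theorem, because $\nu^{2p-3}/\kappa\lesssim b^{1/(8p+15)}$. \QEDB

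\pf{Proposition \ref{prop:Phi}}
Let $p=2$. Claim (i) follows from Lemma \ref{lem:lipschitz} at each frequency, and (iii) is immediate. The integrand in \eqref{eq:Phi} is the sum of $\ln(1+s\lambda)-s\ln(1+\lambda)$ over the eigenvalues $\lambda$ of $K^{1/2}\Delta K^{1/2}$. This function of $\lambda$ vanishes at $0$ and is nondecreasing in $|\lambda|$ on each side of $0$. By the Courant--Fischer theorem, the ordered positive eigenvalues of $K^{1/2}\Delta K^{1/2}$ are bounded by those of $\Delta$, and likewise for the moduli of the negative ones. So the integrand lies between $0$ and its value at $K=I$, which proves (ii).

Let $p\ge3$. Let $(\omega_1,\dots,\omega_p)$ be uniform on the set where $\sum_j\omega_j=0$ modulo $2\pi$. Any $p-1$ of these frequencies are independent and uniform. The convolution theorem gives
\[
8\,p!\,\Phi(K)=\E\big\langle\Delta,\big(K(\omega_1)\otimes\dots\otimes K(\omega_p)\big)\Delta\big\rangle .
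\]
For (i), change one factor at a time, bound one of the other factors by $1$, and use independence. The random variable above lies in $[0,|\Delta|^2]$, which gives (ii). For (iii), the event $\omega_1,\dots,\omega_{p-1}\in\Omega$ has probability $|\Omega|^{p-1}$. Given this event, the offsets of these frequencies from the centers of their intervals are independent and uniform on $[-\omega_0,\omega_0]$. Since $p\,\omega_0<\pi$, we have $\omega_p\in\Omega$ exactly when the sum of the offsets has modulus at most $\omega_0$. \QEDB

\pf{Lemma \ref{lem:gain}}
For $z\notin[-1,1]$, write $z=\cosh\zeta$ with $\operatorname{Re}\zeta>0$. The identity $|\cosh\zeta|^2+|\sinh\zeta|^2=\cosh(2\operatorname{Re}\zeta)$ gives
\begin{equation}\label{eq:green}
2\sinh^2(\operatorname{Re}\zeta)=|z|^2+|z^2-1|-1 .
\end{equation}
For $z=e^{\ii\omega}$, we get $\operatorname{Re}\zeta=\gamma(\omega)$ and $|\sinh\zeta|^2=2|\sin\omega|$. In terms of the Chebyshev polynomials $\mathrm{Ch}_k$, the Poisson kernel reads
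\[
\frac1{z-\lambda}=\frac1{\sinh\zeta}\Big(1+2\sum_{k\ge1}e^{-k\zeta}\,\mathrm{Ch}_k(\lambda)\Big),\qquad\lambda\in[-1,1].
\]
We have $\|\mathrm{Ch}_k(G)\|\le1$, and by \eqref{eq:distance} the terms with $k<d$ do not contribute to $T$. Since $(1-e^{-\gamma})(1+e^\gamma)=2\sqrt{|\sin\omega|}$,
\[
\|T(e^{\ii\omega})\|\le\frac{2e^{-d\gamma}}{|\sinh\zeta|(1-e^{-\gamma})}=\frac{(1+e^\gamma)e^{-d\gamma}}{\sqrt2\,|\sin\omega|}.
\]
As $e^\gamma\le1+\sqrt2$, this proves \eqref{eq:gain}.

Definition \ref{def:narrow}(i) holds with $\tau=0$, by differentiating the resolvent and using $\|(e^{\ii\omega}I-G)^{-1}\|\le|\sin\omega|^{-1}$. If $|\sin\omega|\ge b$, then $\gamma\ge\sqrt b/2$, and \eqref{eq:gain} gives $\|T\|\le3b^{-1}\exp(-\frac12\ln^{3/2}d)$. This is $O(b^j)$ for every $j$, which is condition (ii). \QEDB

\pf{Proposition \ref{prop:lines}}

\step{part 1} Let $T_1$ be the transfer function of the line with matrix $D^{-1/2}AD^{-1/2}$. By symmetry, and because $D_{00}=D_{dd}$, it equals the $(0,d)$ entry of $(zI-D^{-1}A)^{-1}$. Write $z=\cosh\zeta$ and $S=\sinh\zeta$. We solve rows $0,\dots,d-1$ of $(zI-D^{-1}A)\xi=0$ with $\xi_0=1$. Rows $0$ and $1$ give $\xi_1=z$ and $\xi_2=z^2+dS^2$. Rows $2,\dots,d-2$ read $\xi_{j+1}=2z\xi_j-\xi_{j-1}$, so
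\[
\xi_{1+j}=z\cosh j\zeta+dS\sinh j\zeta,\qquad0\le j\le d-2 .
\]
Row $d-1$ gives
\[
\xi_d=z\xi_{d-1}+\frac Sd\big(z\sinh(d-2)\zeta+dS\cosh(d-2)\zeta\big).
\]
The value of the last row is $1/T_1(z)$, so
\begin{equation}\label{eq:line}
\frac1{T_1(z)}=z\xi_d-\xi_{d-1}=2zS^2\cosh(d-2)\zeta+\Big(dS^3+\frac{z^2S}d\Big)\sinh(d-2)\zeta .
\end{equation}
With $\varrho=1-d^{-2}$, the line $\mathcal L_d$ has $T(e^{\ii\omega})=\varrho^{-1}T_1(z)$ at $z=e^{\ii\omega}/\varrho$. Let $\omega\in\Omega_d(x)$. Since $\varrho^{-2}-1\le3/d^2$, we have $|S|^2=|z^2-1|\le2|\sin\omega|+3/d^2\lesssim\ln^2d/d^2$. By \eqref{eq:green}, $\sinh^2(\operatorname{Re}\zeta)\le|\sin\omega|+3/d^2$, and hence $\operatorname{Re}\zeta\le\gamma(\omega)+2/d$. The two hyperbolic functions in \eqref{eq:line} are therefore $O(d^x)$, and their coefficients are $O(\ln^3d/d^2)$. This proves (i).

\step{part 2} Put $\phi(z)=(z-\alpha)/(1-\alpha)$. On the unit circle,
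\begin{equation}\label{eq:phi}
|\phi(z)|^2=1+\beta|z-1|^2 .
\end{equation}
Multiplying the transfer functions of the successive nodes of $\mathcal D_d$ gives
\begin{equation}\label{eq:dline}
T(z)=\frac{d^{-1/4}(1-d^{-1})^{d-1}}{z-1+(1-\alpha)d^{-1/2}}\;\phi(z)^{-d}.
\end{equation}
On the stated band, $|\phi|^{-2d}\ge e^{-d\beta\omega^2}\ge d^{-1/4}$, and the squared modulus of the denominator is $O(\ln d/d)$. This proves (ii). \QEDB

\pf{Theorem \ref{thm:main}}

\step{part 1} Let $p\ge2$. Put $\gamma_d=2\ln d/d$ and $\Omega=\Omega_d(2)$, so that $|\Omega|\sim\delta_d$. We have $|\sin\omega|=\sinh^2\gamma\ge\gamma^2$, and $|d\omega/d\gamma|\lesssim\gamma$ where $|\sin\omega|\le\frac12$. For every admissible network and sensor set, \eqref{eq:gain} gives
\begin{equation}\label{eq:outside}
\|K-\one_\Omega K\|_{L^1}\lesssim\gamma_d^{-4}\int_{\gamma_d}^\infty t\,e^{-2dt}\,\mathrm dt+e^{-cd}\lesssim\frac1{d^2\ln^3d}=o(\delta_d).
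\end{equation}
By Corollary \ref{cor:formula} and Proposition \ref{prop:Phi}, uniformly in the network and the sensor set,
\[
E=\Phi(\one_\Omega K)+o(\delta_d^{p-1})\le(\Gamma_p+o(1))\,\delta_d^{p-1}.
\]
For $r$ copies of $\mathcal L_d$, Proposition \ref{prop:lines}(i) shows that $K\to I$ uniformly on $\Omega_d(x)$ for each $x\in(0,2)$. By \eqref{eq:band} and \eqref{eq:outside}, $\|K-\one_\Omega I\|_{L^1}\le(1-x^2/4+o(1))\delta_d$. Letting $x\to2$ shows that this norm is $o(\delta_d)$. Hence $E\sim\Gamma_p\delta_d^{p-1}$ for this network.

\step{part 2} Let $p=1$. We prove that $\limsup_dE_d\le\Gamma_1$. We may assume that $\Gamma_1<\infty$. Take any $x$ with $\Lambda_1^*(x),\Lambda_2^*(x)<\infty$. The point $x$ is interior to the convex hull of the support of each $P_i$. Otherwise, since $P_i$ has a density, there would be a $v$ with $v^\tp(w-x)<0$ almost surely, and this would force $\Lambda_i^*(x)=\infty$. The supremum that defines $\Lambda_i^*(x)$ is therefore attained. The corresponding exponential tilt $P_i'$ of $P_i$ has mean $x$, and its relative entropy from $P_i$ is $\Lambda_i^*(x)$.

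The laws $P_1',P_2'$ either coincide, or satisfy Assumption \ref{as:input} with a change of order at least $2$. By part 1, the supremum $E_d'$ of their upper exponents tends to $0$. Fix an admissible network and sensor set, and let $\mathcal A_i$ be the error event under $H_i$ of the MAP detector for $(P_1,P_2)$. This detector is also a test between $P_1'$ and $P_2'$. So for each $N$, one of the events $\mathcal A_i$ has probability at least $\exp(-N(E_d'+o(1)))$ under $P_i'$. For $\theta>0$, H\"older's inequality gives
\[
\Pr\nolimits_{P_i}[\mathcal A_i]\ge\Pr\nolimits_{P_i'}[\mathcal A_i]^{1+1/\theta}\exp(-ND_i(\theta)),\qquad
D_i(\theta)=\frac1\theta\ln\int\Big(\frac{dP_i'}{dP_i}\Big)^{1+\theta}dP_i .
\]
Thus $E_d\le\max_iD_i(\theta)+(1+1/\theta)E_d'$. The quantity $D_i(\theta)$ is finite and tends to $\Lambda_i^*(x)$ as $\theta\to0$. Let $d\to\infty$, then let $\theta\to0$, and take the infimum over $x$.

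\step{part 3} Let $p=1$ and $0<h<\Gamma_1$. The sets $\{\Lambda_i^*\le h\}$ are disjoint, convex and compact, and each contains the mean of its law. Choose a unit vector $v$ and a number $\vartheta$ such that $v^\tp x<\vartheta$ on the first set and $v^\tp x>\vartheta$ on the second. The Legendre transform of $\lambda\mapsto\Lambda_i(\lambda v)$ at $\vartheta$ equals $\inf\{\Lambda_i^*(x):v^\tp x=\vartheta\}$, which exceeds $h$. Hence there are $\lambda_1>0>\lambda_2$ with $\lambda_i\vartheta-\Lambda_i(\lambda_iv)>h$.

For $r$ copies of $\mathcal L_d$ we have $T(1)=t_dI$, and $t_d\to\infty$ by Proposition \ref{prop:lines}(i). Decide $H_2$ when $Y=t_d^{-1}\sum_{k=1}^Nv^\tp y[k]$ exceeds $N\vartheta$. The coefficient of $v^\tp w[t]$ in $Y$ depends only on $N-t$ and tends to $1$ as $N-t\to\infty$. Therefore
\[
\frac1N\ln\E_ie^{\lambda_iY}\to\Lambda_i(\lambda_iv)+\frac{\lambda_i^2\sigma^2}{2t_d^2}.
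\]
By Chernoff's bound, both error exponents of this test exceed $h$ for large $d$. The MAP detector does at least as well, and $h<\Gamma_1$ was arbitrary. \QEDB

\pf{Theorem \ref{thm:directed}}

\step{step 1} We first dominate every $\alpha$-lazy network by a scalar filter. Write $G=\alpha I+(1-\alpha)A$ and $\varrho=\|A\|<1$, and let $\phi$ be as in \eqref{eq:phi}. By \eqref{eq:distance}, $CA^k\Pi=0$ for $k<d$. The Neumann series then gives $T(z)=\phi(z)^{-d}CA^d(zI-G)^{-1}\Pi$. On the unit circle, \eqref{eq:phi} gives
\[
\|(zI-G)^{-1}\|\le\frac1{(1-\alpha)(|\phi(z)|-\varrho)}\lesssim\frac1{|z-1|^2+1-\varrho}\lesssim\frac1{|z-\varrho|^2}.
\]
Hence $T=\Theta T^\circ$, where
\[
T^\circ(z)=c_1\frac{z\,\phi(z)^{-d}}{(z-\varrho)^2}I_r,\qquad \Theta(z)=\frac{(z-\varrho)^2}{c_1z}CA^d(zI-G)^{-1}\Pi ,
\]
and a suitable $c_1=c_1(\alpha)$ makes $\Theta$ a stable causal filter of gain at most one. It follows that $M_N\preceq M_N^\circ$, where the superscript refers to $T^\circ$. By Lemma \ref{lem:compare}, the upper exponent of $T$ is at most that of $T^\circ$.

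\step{step 2} We show that $T^\circ$ and the filter \eqref{eq:dline} are $b$-narrowband with $b=\ln d/\sqrt d$ and constants that depend only on $\alpha$. For $|\omega|\le\pi$ and $\varrho\in[0,1)$, we have $|\phi(e^{\ii\omega})|^{-d}\le e^{-cd\omega^2}$ and $|e^{\ii\omega}-\varrho|\gtrsim|\omega|$. This gives condition (ii).

For condition (i), take $\tau=\lfloor d/(1-\alpha)\rfloor$, and for complex $\omega'$ put
\[
f(\omega')=\ln|\phi(e^{\ii\omega'})|+\frac{\operatorname{Im}\omega'}{1-\alpha}.
\]
Near $0$ we have $f(\omega')=\frac\beta2\operatorname{Re}(\omega'^2)+O(|\omega'|^3)$, and $f>0$ on $[-\pi,\pi]\setminus\{0\}$. So there is $c>0$ such that $f\ge0$ on every disk $|\omega'-\omega|\le c|\sin\omega|$ with $\omega\in[-\pi,\pi]$. On these disks $|e^{\ii\tau\omega'}\phi(e^{\ii\omega'})^{-d}|\lesssim e^{-df(\omega')}\le1$. After decreasing $c$, we also have $|e^{\ii\omega'}-\varrho|\gtrsim|\sin\omega|$ there. Cauchy's estimates now give condition (i) for both filters.

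\step{step 3} For $T^\circ$, the matrix in \eqref{eq:K} satisfies $\|K(\omega)\|\lesssim\min\{1,\omega^{-4}e^{-cd\omega^2}\}$ for $|\omega|\le\pi$. Hence $\|K\|_{L^1}\lesssim(\ln d/d)^{1/2}$, and Proposition \ref{prop:Phi}(i) with $K'=0$ gives $\Phi(K)\lesssim(\ln d/d)^{(p-1)/2}$.

For $r$ copies of $\mathcal D_d$, Proposition \ref{prop:lines}(ii) shows that $K\to I$ uniformly on $\Omega=\{\omega^2\le\ln d/(4\beta d)\}$. By Proposition \ref{prop:Phi},
\[
\Phi(K)\ge\Phi(\one_\Omega K)=(\Gamma_p+o(1))|\Omega|^{p-1}\gtrsim(\ln d/d)^{(p-1)/2}.
\]
For both filters, the error in Theorem \ref{thm:formula} is $o((\ln d/d)^{(p-1)/2})$. This proves the upper and the lower bound. \QEDB

\end{document}
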